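# Deciding the Existence of Finite World Models for Autonomous Decisive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autonomous system chooses its actions by planning in an internal world model, which may be simplified or even false. Rakow asked when a system that always does what it believes best can be built. She treated the case in which an engineer supplies a finite list of possible beliefs. We synthesise the world model itself.

The input is a finite application domain, a prioritised list of LTL goals and a changing but observable knowledge base. Beliefs have to agree with the observations and are revised only when refuted. We show that it is decidable whether there is a finite world model, of any size, with a belief formation under which every choice of believed-best actions achieves the goals in the application domain. This holds for a planner that simulates with perfect information and for one that anticipates its own partial observability.

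The proof rests on a finite-model theorem for regular classes of graphs with path-lifting requirements. The same theorem decides satisfiability over finite environments for multi-agent CTL\* with knowledge. Here agents have synchronous perfect recall, their observation functions are part of the model, and there is no common-knowledge operator.

## 1 Introduction

An automated car at a junction predicts what each manoeuvre would lead to and takes one that looks best. The prediction is made in a world model, and the manoeuvre is carried out on a real road. Whoever designs the car has to find a model that makes these decisions safe.

Rakow [22] formalised such systems. In her doxastic framework, beliefs consist of Kripke structures that may differ arbitrarily from the ground truth. An *autonomous-decisive* system takes actions that are best according to its beliefs, and performs as well as its observations allow. Her decision procedure assigns beliefs to histories of observations.

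Three matters are left to the engineer. The possible beliefs must be listed in advance. The resulting beliefs need not agree with the observations or with each other over time, as the follow-up [23] points out. Finally, ties between believed-best actions are broken at design time, so another correct planner may fail with the same beliefs.

In this paper we ask whether there is *any* finite world model in which a system can form its beliefs rationally, plan for itself, and succeed. Neither a copy of the ground truth nor a winning controller answers this question. A true model can fail where a false one succeeds (Example 2). Some missions are achieved by a one-state controller, and by planning in an infinite model, although no finite model guarantees them (Example 3). The question also contains the limitedness problem for distance automata (Example 4).

We prove three results.

1. For one system with a finite application domain, LTL goals and an observable knowledge base, the question is decidable in elementary time, and a model can be synthesised (Theorem 1). We treat both a perfect-information planner and a contingent planner.
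2. Suppose a finite graph is the target of a homomorphism from a finitely branching model of a μ-calculus formula, subject to regular requirements on lifting finite and infinite paths. Then the model can be chosen finite. Moreover, the possible targets form a regular class (Theorem 2).
3. Satisfiability over finite environments is decidable for CTL\* with the individual knowledge of several agents, under synchronous perfect recall and with freely chosen observation functions (Theorem 8). The same construction lets the knowledge base speak about what other agents know (Corollary 9).

These are decidability results. We do not determine the exact complexity.

**Outline.** Section 2 sets up the framework, and Section 3 states the synthesis problem and the main theorem. Section 4 proves the finite-model theorem. Section 5 applies it to world models, and Section 6 to nested knowledge. Related and future work follows in Section 7, and Section 8 concludes.

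## 2 Ingredients of the Framework

We follow [22], with four adaptations. The environment's choices appear as nondeterminism. Formulae may mention the actions of the system, which is called *ego*. The knowledge base is observable. Each alternative reality has one believed past, and plans are evaluated from the end of that past.

**A World.** Fix finite sets $AP$ of propositions and $Act\neq\emptyset$ of actions.

**Definition 1 (world).** A *world* consists of a set $S$ of states, a nonempty set of initial states, transitions $s\xrightarrow{a}s'$ with $a\in Act$, and a labelling $L:S\to 2^{AP}$. Every state has an $a$-successor for every $a$.

A path $s_0a_1s_1a_2\ldots$ is *initial* if $s_0$ is initial. Its trace is $L(s_0),\,L(s_1)\cup\{a_1\},\,L(s_2)\cup\{a_2\},\ldots$. LTL formulae are interpreted on traces. The application domain is a given finite *design-time world* $W_D$. A *world model* is any finite world $M$.

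**Goal List.** The goals are LTL formulae $\psi_1,\ldots,\psi_r$ in decreasing order of importance. The *level* of an infinite initial path is the greatest $n\in\{0,\ldots,r\}$ such that it satisfies $\Psi_n=\psi_1\wedge\cdots\wedge\psi_n$, where $\Psi_0=\mathit{true}$.

**Observations.** Ego perceives a set $Obs\subseteq AP$. The *observation* of a state $s$ is $L(s)\cap Obs$. Replacing the states of a finite initial path by their observations gives its *history* $o_0a_1o_1\ldots a_ko_k$. All sequences of this form make up a finitely branching forest $H$.

**Example 1 (A Blind Turn).** Ego has to turn across a lane that it cannot see, so $Obs=\emptyset$. Its actions are $\mathsf{wait}$ and $\mathsf{go}$, and the propositions are $\mathsf{clear}$ and $\mathsf{done}$. Its goals are $\psi_1=\Box(\mathsf X\,\mathsf{go}\to\mathsf{clear})$ and $\psi_2=\Diamond\mathsf{done}$.

**Beliefs.** A *belief* over $M$ is a set $B$ of finite initial paths of $M$ with a common history. Each $\pi\in B$ is an alternative reality. Its past is $\pi$, its present is the last state of $\pi$, and its world is the part of $M$ reachable from the first state of $\pi$. Since $M$ may be disconnected, it can hold many different worlds.

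**Knowledge Base.** We use the Belief-LTL operators of [22]. For an LTL formula $\varphi$:

- $B\models\mathsf K\varphi$ if, for every $\pi\in B$, all infinite paths from the first state of $\pi$ satisfy $\varphi$.
- $B\models\mathsf K^c\varphi$ if, for every $\pi\in B$, all infinite extensions of $\pi$ satisfy $\varphi$ at the position where $\pi$ ends.
- $\mathsf B\varphi$ means $\neg\mathsf K\neg\varphi$, and $\mathsf B^c\varphi$ means $\neg\mathsf K^c\neg\varphi$.

A given function $kb$ assigns a finite set of such formulae to each observation. These formulae need not be true of $W_D$.

**Belief Formation.** We require the counterparts, for paths, of the success and preservation postulates of belief revision [1, 13].

**Definition 2 (rational belief formation, design).** A *rational belief formation* over $M$ assigns a belief $\beta(h)$ to each $h\in H$, subject to two conditions.

- *Success.* Every path in $\beta(h)$ has history $h$.
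- *Preservation.* If some path in $\beta(h)$ has an extension with history $hao$, then $\beta(hao)$ is the set of all such extensions of paths in $\beta(h)$.

A *design* is a pair $(M,\beta)$ of a world model and a rational belief formation over it.

Thus ego keeps its belief for as long as the observations allow. When every alternative is refuted, it may adopt a new belief, including a new account of the past.

## 3 Autonomous Decisions in a World Model

**Two Planners.** Let $B$ be a nonempty belief with history $h$.

The *possible-worlds planner* simulates each alternative with perfect information, as in [22]. Its strategies map finite paths of $M$ to actions. For $\pi\in B$, let $val(\pi,a)$ be the greatest $n$ such that some strategy chooses $a$ at $\pi$ and ensures level at least $n$ on all resulting infinite extensions of $\pi$. An action is *best* if it maximises $val(\pi,\cdot)$ for every $\pi\in B$. There may be no such action, in which case ego is indecisive.

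The *contingent planner* takes into account that it will only see observations. Its strategies map histories to actions. Let $val(B,a)$ be the greatest $n$ such that one such strategy chooses $a$ at $h$ and ensures level at least $n$ on all resulting infinite extensions of all $\pi\in B$. An action is *best* if it maximises $val(B,\cdot)$.

For either planner, $Best(B)$ denotes the set of best actions, and $Best(\emptyset)=\emptyset$.

**Successful Designs.** A path *follows* $\Pi:H\to2^{Act}$ if each of its actions belongs to $\Pi(h)$, where $h$ is the history before that action.

**Definition 3 (guaranteeing, permitting).** Consider two conditions on a design $(M,\beta)$, a level $n$ and a function $\Pi$.

- **(G1)** If $h$ is the history of a finite initial path of $W_D$ that follows $\Pi$, then $\beta(h)\ne\emptyset$ and $\Pi(h)\ne\emptyset$. Moreover, $\beta(h)$ satisfies $kb(o)$, where $o$ is the last observation of $h$.
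- **(G2)** Every infinite initial path of $W_D$ that follows $\Pi$ has level at least $n$.

The design *guarantees* level $n$ if these hold for $\Pi(h)=Best(\beta(h))$. It *permits* level $n$ if they hold for some $\Pi$ with $\Pi(h)\subseteq Best(\beta(h))$ for all $h$.

Autonomous decisiveness in the sense of [22] corresponds to permitting the highest level that an observation-based strategy can achieve in $W_D$. A guarantee holds however the planner breaks ties.

**Example 2 (A False Model Helps).** In Example 1, let the lane always be clear and let $kb$ be empty. In $W_D$, going leads to a sink labelled $\mathsf{done}$, and waiting changes nothing. If $M=W_D$, both actions always have value 2, so ego may wait forever. Now change $M$ so that waiting in the initial state leads to a sink where $\mathsf{done}$ is false. Ego then believes that it has only one chance, and level 2 is guaranteed.

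**Example 3 (No Finite Model Helps).** Now let the lane never be clear in $W_D$, and let the knowledge base consist of
$$\mathsf K\Diamond\mathsf{clear},\qquad \mathsf K\Box(\mathsf{clear}\to\mathsf X\,\mathsf{clear}),\qquad \mathsf K\Box(\mathsf{clear}\wedge\mathsf X\,\mathsf{go}\to\mathsf X\,\mathsf{done}).$$
The controller that always waits achieves level 1. So does either planner in the infinite world that has, for each $j$, a component in which the lane clears at time $j$. If ego believes all paths with the current history, going is always unsafe in some alternative.

No design guarantees level 1. After ego has waited for $|S|$ steps, every believed path ends in a clear state. Otherwise the path would contain a cycle and no clear state, contradicting $\mathsf K\Diamond\mathsf{clear}$. Hence $\mathsf{go}$ has value 2 and may be chosen.

**Example 4 (Limitedness).** Take a nondeterministic finite automaton in which some transitions are costly. Let ego have one action, and let $W_D$ emit arbitrary observable letters. The knowledge base states that the hidden propositions describe a run of the automaton, which may be abandoned at any time. It also contains $\mathsf K\Diamond\Box\neg\mathsf{costly}$ and $\mathsf B^c\mathsf{final}$.

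A design guaranteeing level 0 exists exactly if, for some $k$, every nonempty word has an accepting run with at most $k$ costly transitions. Indeed, a believed path cannot repeat a costly state of $M$, which gives a bound. Conversely, the automaton with a counter up to $k$ is a suitable model. This is the limitedness problem of [15] for automata that accept all nonempty words.

**Theorem 1 (World-Model Synthesis).** *Let a finite world $W_D$, a goal list, $Obs$, $kb$ and a level $n$ be given. For each of the two planners, it is decidable in elementary time whether some design guarantees level $n$, and likewise whether some design permits level $n$.*

*If such a design exists, we can compute one in which $\beta(h)$ consists of the initial paths with history $h$ that end in a fixed set of marked states. In this design, $Best(\beta(h))$ depends only on the set of states reachable with history $h$.*

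The theorem assumes no bound on $M$, and it does not assume that $\beta$ is computable. Its second part says that ordinary state tracking suffices at run time. The proof occupies the next two sections.

## 4 Finite Explanations

**Graphs.** A *$\Sigma$-graph* is a directed graph with vertex labels in a finite alphabet $\Sigma$ and a finite nonempty set of initial vertices. Every vertex has at least one successor and only finitely many. The graph itself may be infinite. Unreachable vertices are discarded. The *unfolding* of a graph is the forest of its finite initial paths. A *branch* is an infinite initial path of a forest.

A *homomorphism* $g:G\to U$ preserves initial vertices and edges. We say that $x$ lies *above* $g(x)$. A *lift* of an initial path of $U$ is an initial path of $G$ that is mapped onto it.

A *covering* is a label-preserving homomorphism that maps the initial vertices onto the initial vertices, and the successors of each $x$ onto those of $g(x)$. Along a covering, every initial path has a lift. Two graphs are bisimilar exactly if some graph covers both.

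**Regular Classes.** An *automaton* has a finite set $Q$ of states, labels $\lambda:Q\to\Sigma$, priorities $\Omega:Q\to\mathbb N$, and families $\delta_0$ and $\delta(q)$, for $q\in Q$, of nonempty subsets of $Q$. A *run* is a $Q$-graph, with labelling $x\mapsto q(x)$, such that:

- the states of its initial vertices form a set in $\delta_0$;
- the states of the successors of each $x$ form a set in $\delta(q(x))$;
- on every infinite initial path, the greatest priority occurring infinitely often is even.

A graph is *accepted* if it is covered by a run relabelled by $\lambda$, or equivalently is bisimilar to one. A class of graphs is *regular* if some automaton accepts exactly its members. We use the following standard facts, all of which are effective.

- **(F1)** The regular classes are those definable in the modal μ-calculus, with formulae evaluated at an extra root whose successors are the initial vertices [16]. Hence they are closed under intersection and inverse relabelling. They can express CTL\* properties [9], winning regions of parity games [12], and that all infinite initial paths lie in an ω-regular language.
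- **(F2)** Emptiness is decidable, and a nonempty regular class contains a finite graph. An accepted finite graph is covered by a finite run. These follow from positional determinacy of parity games [12, 16].
- **(F3)** The labellings of $H$ that belong to a regular class are definable in monadic second-order logic (MSO). It is decidable whether an MSO property holds for some labelling of $H$. If so, it holds for a labelling computed by a finite automaton that reads the history [21].

**Definition 4 (explanation).** An *explanation problem* consists of a regular class $\mathcal P$ of $\Sigma$-graphs, a map $f:\Sigma\to\Gamma$ to a finite alphabet, and finitely many *demands* $(\mathcal L,\mathcal L')$. Here $\mathcal L$ and $\mathcal L'$ are regular sets of finite and infinite words, over $\Gamma$ and $\Sigma$ respectively.

A graph $G\in\mathcal P$ *explains* a $\Gamma$-graph $U$ if there is a homomorphism $G\to U$ that acts as $f$ on labels and meets every demand. Meeting $(\mathcal L,\mathcal L')$ means that every initial path of $U$ with label sequence in $\mathcal L$ has a lift with label sequence in $\mathcal L'$.

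In Section 5, $G$ will be the world model and $U$ will record what ego is meant to believe after each history.

**Theorem 2 (Finite Explanations).** *For every explanation problem, the graphs that have an explanation form an effectively regular class. Every finite graph that has an explanation has a finite one, which can be computed.*

An explanation may have more and more vertices at each level. We show that boundedly many above each vertex of $U$ suffice. Merging all vertices with the same state would not work, since it can create paths that violate the parity condition.

**Signatures and Thinning.** Fix an automaton and a forest $U$. A *digraph over $U$* is a directed graph with states $q(x)\in Q$ and an edge-preserving map to $U$, with finitely many vertices above each node. It may have dead ends and vertices without predecessors. It is *sound* if all its infinite paths, wherever they start, satisfy the parity condition. A *fibre* is a nonempty set consisting of all vertices above one node that have one state.

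A *signature* is a tuple of ordinals indexed by the odd priorities, with the greatest priority first. Signatures are ordered lexicographically. Write $\alpha\rhd_p\alpha'$ if the restriction of $\alpha$ to the indices $\ge p$ is at least that of $\alpha'$, and is strictly greater when $p$ is odd. Then
$$\alpha\ge\alpha_1\rhd_p\alpha_2\ge\alpha'\quad\text{implies}\quad\alpha\rhd_p\alpha'.\tag{1}$$
The next lemma is standard [12].

**Lemma 3 (Signatures).** *A digraph over $U$ is sound exactly if it has signatures $\mu(x)$ such that $\mu(x)\rhd_{\Omega(q(x))}\mu(y)$ for every edge $x\to y$.*

*Proof.* Suppose such signatures exist. On a path whose greatest recurring priority $p$ is odd, their restrictions to the indices $\ge p$ would eventually never increase and would decrease infinitely often. This is impossible.

Conversely, for odd $j$ write $x\succ_j y$ if there is a path from $x$ to $y$, with at least one edge, whose greatest priority before its last vertex is $j$. In a sound digraph $\succ_j$ is well-founded. Let $\mu_j(x)$ be the rank of $x$ in it. For an edge $x\to y$ and $j\ge\Omega(q(x))$, the relation $y\succ_j z$ implies $x\succ_j z$. So $\mu_j(x)\ge\mu_j(y)$. If $j=\Omega(q(x))$, then $x\succ_j y$ and the inequality is strict. ∎

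**Lemma 4 (Thinning).** *Let a sound digraph $X$ over $U$ be partitioned into classes, each contained in a fibre. There is a sound digraph $X'$ whose vertices are these classes, such that:*

1. *every edge of $X'$ comes from an edge of $X$ between members of the two classes;*
2. *a class has a predecessor in $X'$ if all its members have predecessors in $X$.*

*Proof.* Classes are finite. Give each the greatest signature of its members. For each class $C$ as in (2), choose a member $y$ with this signature and a predecessor $x$ of $y$. Add an edge from the class $[x]$ to $C$. Then
$$\mu([x])\ge\mu(x)\rhd_{\Omega(q(x))}\mu(y)=\mu(C),$$
so $X'$ is sound by implication (1) and Lemma 3. ∎

**Preserving Infinite Paths.** Fix a run $R$ that is a forest, with a homomorphism to $U$. It is a sound digraph over $U$. For an infinite path $\rho$, let $\mathrm{Inf}(\rho)$ be its set of recurring states.

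A *sketch* is a sound digraph over $U$ in which every vertex and every edge *copies* one of $R$. This means that it lies above the same node or edge of $U$ and carries the same state or states.

Thinning $R$ by its fibres gives a sketch that preserves which states are reachable above each node. It may lose the recurring sets of infinite paths. The next lemma recovers them.

**Lemma 5 (Limits).** *Let $F$ be the recurring set of some branch of $R$. There is a sketch with at most $|Q|\,2^{|Q|}(2^{|Q|}+1)$ vertices above each node that has the following property. If a branch $b$ of $U$ has a lift $\rho$ in $R$ with $\mathrm{Inf}(\rho)=F$, then the sketch has an infinite path above a tail of $b$ whose recurring set is $F$.*

*Proof.* We build a bounded number of monitors and show that, on each such branch, one of them succeeds.

*Step 1: A monitor.* A *window* $Z$ assigns a set $Z(u)\subseteq F$ to each node $u$ of $U$. We define a digraph $X_Z$ from the roots onwards, declaring some nodes of $U$ to be *checkpoints*. Its vertices are pairs $(v,t)$, where $v$ is a node of $R$ and the *tag* $t$ is either $*$ or a subset of $F$. The pair has the state of $v$ and lies above the same node as $v$.

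The roots of $U$ are checkpoints. Above any checkpoint $u$, the vertices are all pairs $(v,*)$ with $v$ above $u$ and $q(v)\in Z(u)$.

Suppose that the parent of $u$ has been treated. Each vertex $(v,t)$ above the parent *proposes* the following pairs, where $v'$ ranges over the nodes of $R$ above $u$ with $q(v')\in Z(u)$.

- **(M1)** $(v',*)$, if $t=*$ and $v'$ is a child of $v$.
- **(M2)** $(v',\{q(v')\})$, if $t=*$ and the parent of $v'$ has state $q(v)$. We call this a *jump*.
- **(M3)** $(v',t\cup\{q(v')\})$, if $t\ne *$ and $v'$ is a child of $v$.

A set tag thus records the states visited since the jump. Let $N(u)$ be the set of states of the proposed pairs with tag $*$. Let $Y(u)$ be the corresponding set for tag $F$. There are three cases.

- If $Y(u)=Z(u)$, then $u$ is a *green* checkpoint. A vertex that proposes $(v',F)$ gets edges to all vertices above $u$ with state $q(v')$. No other edges enter vertices above $u$.
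- If $Y(u)\ne Z(u)$ and $N(u)=\emptyset$, then $u$ is a *red* checkpoint. No edges enter vertices above $u$.
- Otherwise $u$ is not a checkpoint. The proposed pairs are the vertices above $u$, and the proposals are the edges.

Every vertex and edge of $X_Z$ copies one of $R$. For a jump, the copied edge is the one that enters $v'$.

The digraph $X_Z$ is sound. A path visits all of $F$, and nothing else, between successive checkpoints. So a path through infinitely many checkpoints has recurring set $F$, whose greatest priority is even. Any other infinite path eventually meets no checkpoint and then jumps at most once. A tail of it therefore follows a path of $R$.

Apply Lemma 4, putting two vertices in one class when they lie above the same node and have the same state and tag. This gives a sketch $X'_Z$ with at most $|Q|(2^{|Q|}+1)$ vertices above each node.

Say that $Z$ *succeeds* on a branch $b$ if $b$ has infinitely many green and finitely many red checkpoints, and $X_Z$ has vertices above almost all nodes of $b$. In that case, from some node of $b$ on, every vertex of $X_Z$ above $b$ has a predecessor. The same then holds in $X'_Z$. König's lemma gives an infinite path of $X'_Z$ above a tail of $b$. Its edges come from $X_Z$, so its tags obey the same rules. It therefore visits all of $F$ between successive checkpoints, and its recurring set is $F$.

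*Step 2: A family of windows.* Define windows $Z_z$ for $z\in\{0,1\}^*$, starting with $Z_\varepsilon(u)=F$. Let $N_z$ and $Y_z$ be the sets computed for $Z_z$. If $u$ is not a checkpoint for $Z_z$, put
$$Z_{z0}(u)=Y_z(u),\qquad Z_{z1}(u)=Z_z(u)\setminus N_z(u).$$
Both are then proper subsets of $Z_z(u)$. At checkpoints, let both be empty. It follows that $Z_z$ is empty everywhere when $|z|\ge|Q|$. The required sketch is the disjoint union of the $X'_{Z_z}$ with $|z|<|Q|$.

*Step 3: Some window succeeds.* Let $b$ and $\rho$ be as in the statement, and write $\rho(u)$ for the node of $\rho$ above $u$. Say that $\rho$ *settles in* $z$ if $q(\rho(u))\in Z_z(u)$ for almost all $u$ on $b$. It settles in $\varepsilon$. Choose a longest $z$ in which it settles. Then $|z|<|Q|$.

Suppose that $b$ has only finitely many checkpoints for $Z_z$. Take a tail of $b$ without checkpoints on which $\rho$ stays in this window. If $q(\rho(u))\in N_z(u)$ for some $u$ in this tail, then a vertex with tag $*$ above $u$ jumps to the next node of $\rho$. Rule (M3) follows $\rho$ from there, and the tag eventually becomes and remains $F$. So $\rho$ settles in $z0$. If there is no such $u$, then $\rho$ settles in $z1$. Both cases contradict the choice of $z$.

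Hence there are infinitely many checkpoints. Choose one from which $\rho$ stays in the window. By induction along $b$, the pair $(\rho(u),*)$ is a vertex at that checkpoint and at every later node. It is proposed by (M1) at each later node, so no later checkpoint is red. Thus $Z_z$ succeeds on $b$. ∎

**Lemma 6 (Bounded Width).** *There is a run $R'$ with a homomorphism to $U$ that has at most $w=4|Q|\,16^{|Q|}$ vertices above each node, such that:*

1. *every vertex copies a node of $R$, and the initial vertices are exactly those above roots;*
2. *if a finite initial path of $U$ has a lift in $R$ ending in state $q$, it has such a lift in $R'$;*
3. *if a branch of $U$ has a lift in $R$ with recurring set $F$, it has such a lift in $R'$.*

*Proof.* Let $X_0$ be the thinning of $R$ by its fibres. Take the disjoint union of $X_0$ and the sketches of Lemma 5 for all recurring sets $F$. Add every edge from $X_0$ to another part that copies an edge of $R$. A path uses at most one added edge, so the result $X$ is a sketch.

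Every vertex of $X$ is reachable from a vertex above a root. For $X_0$ this follows from Lemma 4. Any other vertex that is not above a root copies a node of $R$ that has a parent, so it has an incoming edge from $X_0$. Thus $X$ has the lifts required in (2) and (3). It has at most $3|Q|\,8^{|Q|}$ vertices above each node.

It remains to satisfy the transition conditions. In each fibre $C$ of $R$, choose a node $m(C)$ of least signature. Let $X_{\min}$ be a new digraph on the fibres, with edges from $C$ to the fibres of the children of $m(C)$. It satisfies the transition conditions. With the signatures $\mu(m(C))$ it is sound, by implication (1) and Lemma 3.

The run $R'$ consists of $X_{\min}$ and vertices $(x,D)$. Here $x\in X$, and $D$ is the set of states of the children of some node of $R$ that $x$ copies. Fix one such node $v$ for each pair. The vertex $(x,D)$ has the state and position of $x$. Its successors are:

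- the vertices of $X_{\min}$ that contain children of $v$;
- all $(y,D')$ such that $x\to y$ is an edge of $X$ and $q(y)\in D$.

Its successors have exactly the states in $D$, and $D\in\delta(q(x))$. Declare all vertices above roots initial. Their states are exactly those of the roots of $R$.

An infinite path either projects to a path of $X$ or eventually stays in $X_{\min}$. So $R'$ is a run. Every edge of $X$ copies an edge of $R$, so every path of $X$ can be followed in $R'$ by choosing $D$ suitably at each step. This gives (2) and (3). The width is at most $3|Q|\,8^{|Q|}\cdot2^{|Q|}+|Q|\le w$. ∎

*Proof of Theorem 2.* Take an automaton for $\mathcal P$ and form its product with deterministic finite and Muller automata for the languages $\mathcal L'$. Whether an initial path of a run spells a word of $\mathcal L'$ now depends only on its last state, or on its recurring set if it is infinite. Let $w$ be as in Lemma 6 for this automaton.

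Consider graphs $C$ whose labels are triples $(\gamma,s,e)$. Here $\gamma\in\Gamma$, the component $s$ is a partial map $\{1,\ldots,w\}\to Q$ with $f(\lambda(s(i)))=\gamma$, and $e\subseteq\{1,\ldots,w\}\times\mathrm{dom}(s)$. Such a graph describes a digraph $R(C)$:

- its vertices are the pairs $(c,i)$ with $i\in\mathrm{dom}(s_c)$, with state $s_c(i)$;
- $(c,i)$ is initial if $c$ is;
- $(c,i)\to(c',j)$ is an edge if $c\to c'$ and $(i,j)\in e_{c'}$.

Call $C$ a *certificate* if $R(C)$ satisfies the three conditions for a run, and its projection to $C$ meets the demands with respect to the labels $\gamma$.

The certificates form a regular class. The initial condition depends only on the set of initial labels. The transition condition depends only on a label and the set of labels of its successors. A lift of a path of $C$ is a sequence of numbers at most $w$. So the parity condition and the demands are MSO conditions on the label sequence of each infinite initial path, and hence are ω-regular.

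Take an automaton for the certificates and project its labels to $\Gamma$. We claim that the resulting automaton $\mathcal B$ accepts exactly the graphs that have an explanation.

If $\mathcal B$ accepts $U$, then some certificate $C$, with its $\Gamma$-labels, covers $U$. Hence $R(C)$, relabelled by $\lambda$, explains $U$. If $U$ is finite, (F2) gives a finite $C$, and this explanation is finite.

Conversely, let $G$ explain $U$. Cover $G$ by a run, and unfold both the run and $U$. The induced homomorphism meets the demands. Lemma 6 replaces the run by one of width at most $w$ that still meets them. Numbering its vertices above each node turns the unfolding of $U$ into a certificate. So $\mathcal B$ accepts $U$. ∎

## 5 Synthesising the World Model

We now prove Theorem 1. We describe a design by a finite amount of information at each history. Theorem 2 then determines which descriptions come from a world model.

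**Types.** Let $(M,\beta)$ be a design. The *type* of a finite initial path $\pi$ of $M$ records:

- the last valuation and the last action, with a symbol $\mathsf{start}$ if there is no action yet;
- a *mark* $m$, which is 1 exactly if $\pi\in\beta(h)$ for its history $h$;
- the mark $m^-$ of its parent, which is 0 if there is none;
- for each LTL formula $\varphi$ of a knowledge base, and for its negation, whether $\{\pi\}\models\mathsf K^c\varphi$ and whether $\{\pi\}\models\mathsf K\varphi$;
- the states reached on $\pi$ by fixed deterministic parity automata for $\Psi_1,\ldots,\Psi_r$, and the numbers $val(\pi,a)$.

Let $\Theta$ be the finite set of all such records. Let $\mathcal P_0$ be the class of $\Theta$-graphs that satisfy the following conditions.

- **(W1)** Initial vertices carry $\mathsf{start}$ and successors carry actions. Each vertex has a successor for each action.
- **(W2)** The bit $m^-$ and the automaton states are initialised and updated correctly.
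- **(W3)** The $\mathsf K^c\varphi$ bit says whether all paths from the vertex satisfy $\varphi$. The $\mathsf K\varphi$ bit equals it initially and is constant along edges.
- **(W4)** For $j\ge1$, the recorded value of $a$ is at least $j$ exactly if ego wins the parity game for $\Psi_j$ from every $a$-successor.

This class is regular by (F1). The typed unfolding of a design belongs to it. Conversely, any member is a world with marked states, whose recorded bits and values are correct.

**Design Trees.** A *design tree* labels each $h\in H$ with its last action and observation, a set $\Theta(h)\subseteq\Theta$, and a set $\Pi(h)\subseteq Act$. Let $\Gamma$ be this alphabet.

Let $\Sigma$ consist of the pairs $(\theta,\gamma)$ in which $\theta$ belongs to the type set of $\gamma$ and has the action and observation of $\gamma$. Let $f$ be the second projection. Let $\mathcal P$ consist of the $\Sigma$-graphs whose first components form a graph in $\mathcal P_0$. For each $\theta$ we make one demand.

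- **(D1)** A finite path whose last type set contains $\theta$ has a lift ending in type $\theta$.

Suppose that $G$ explains a design tree, or a finite graph that unfolds to one. The lifts of $h$ are then exactly the initial paths of $G$ with history $h$. By (D1) and the choice of $\Sigma$, their last types form exactly the set $\Theta(h)$.

Let $\beta(h)$ consist of those lifts that end in a marked vertex. Success holds by construction. Call $h$ *live* if $\Theta(h)$ contains a type with $m=1$, and *expected* if it contains one with $m^-=1$. Preservation is equivalent to the following condition.

- **(T1)** At an expected history, every type has $m=m^-$.

The marked types in $\Theta(h)$ determine whether $\beta(h)$ is nonempty and whether it satisfies the knowledge base. For the possible-worlds planner they also determine $Best(\beta(h))$. For the contingent planner, we add further labels below that determine it. So we can impose a second condition on the tree.

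- **(T2)** The set $\Pi(h)$ equals the set of best actions determined by the label, and (G1) and (G2) hold. For permitting, equality is replaced by inclusion.

Since $W_D$ is finite, (T1) and (T2) are MSO conditions on labellings of $H$.

**The Contingent Planner.** Assume (T1). From a live history, consider the game in which ego chooses an action and the environment chooses an observation that makes the new history expected. Such an observation always exists by (W1), and the new history is live by (T1).

Call a branch of $H$ *calm* if almost all its nodes are expected. Its *payoff* is the greatest $j\le r$ such that all its eventually marked lifts satisfy $\Psi_j$. Here "eventually marked" means marked from some point on.

By (T1), every extension of a path in $\beta(h)$ stays marked and follows a play from $h$. Conversely, an eventually marked lift of a play from $h$ is marked all the way back to $h$. Therefore $val(\beta(h),a)$ is the greatest payoff that ego can enforce from $h$ by starting with $a$. Note that the payoff of a branch does not depend on where the play starts.

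We extend the labels by claimed values $c(h,a)\in\{0,\ldots,r\}$, an action $\sigma(h)$, and observations $\tau(h,a)$. Put $c(h)=\max_a c(h,a)$. In (T2), the best actions at a live history are now those that maximise $c(h,\cdot)$. We add a condition (T3) on the tree, a condition (P) to $\mathcal P$, and demands (D2).

- **(T3)** At a live $h$, we have $c(h,\sigma(h))=c(h)$. Also, $c(h,a)$ is the minimum of $c(hao)$ over the expected histories $hao$, and $o=\tau(h,a)$ gives an expected history that attains it.
- **(P)** If an infinite initial path is eventually marked, its actions eventually agree with $\sigma$, and $c(h)$ is eventually $j$ along it, then it satisfies $\Psi_j$.
- **(D2)** For each $j<r$: if the observations of a calm branch eventually agree with $\tau$, and $c(h)$ is eventually $j$ along it, then it has an eventually marked lift that violates $\Psi_{j+1}$.

Both (P) and (D2) use only ω-regular languages.

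*These conditions force the claimed values to be correct.* Let ego choose $a$ at a live $h$ and then follow $\sigma$. By (T3), the subsequent values of $c$ are at least $c(h,a)$ and never decrease. They stabilise, so by (P) the payoff is at least $c(h,a)$. If instead the environment follows $\tau$, the subsequent values are at most $c(h,a)$ and never increase. They stabilise at some $j\le c(h,a)$. The payoff is at most $j$, by (D2) if $j<r$ and trivially if $j=r$. Hence $c(h,a)=val(\beta(h),a)$.

*Every design can be labelled so that these conditions hold.* At live histories, let $c$ give the true values. The minimum equation in (T3) holds because strategies for different observations can be combined. Since $M$ is finite, the condition that the payoff is at least $j$ is ω-regular on the plays from each live history. So these games are determined [6].

Proceeding from the roots, attach to each live $h$ a strategy of ego that enforces payoff at least $c(h)$ from $h$. Let $\sigma(h)$ be its first move. If $h=h'\sigma(h')o$ is expected and $c(h)=c(h')$, continue the strategy attached to $h'$. Otherwise choose a new one. An eventually marked path lies above a calm branch. Under the hypotheses of (P), this branch eventually follows one fixed strategy that enforces payoff at least $j$. This proves (P).

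Likewise, attach to each pair $(h,a)$ with $h$ live a strategy of the environment that keeps the payoff at most $c(h,a)$. Let $\tau(h,a)$ be its first move, which attains the minimum in (T3). If $h'$ is live, $h=h'a'\tau(h',a')$ and $c(h,a)=c(h',a')$, continue the strategy attached to $(h',a')$. Otherwise choose a new one. On a branch as in (D2), the values of the pairs that occur are eventually $j$. So the branch eventually follows one fixed strategy, and its payoff is at most $j$. This proves (D2).

*Proof of Theorem 1.* Use the explanation problem above, with the additions for the contingent planner if that planner is chosen. By Theorem 2 and (F3), we can decide whether some design tree satisfies the tree conditions and has an explanation.

If a suitable design exists, it yields such a tree, and its typed unfolding is an explanation.

Conversely, suppose that such a tree exists. By (F3) we can compute one that is the unfolding of a finite graph $U$. Regular classes are closed under bisimulation, so $U$ has an explanation. Theorem 2 computes a finite explanation $G$. Read $G$ as a world model and define $\beta$ by its marks. By (T1) this is a design. Its best actions are those determined by the labels, so by (T2) it guarantees, or permits, level $n$. Each state reached with history $h$ carries the label of $h$, which gives the last claim of the theorem.

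We have used a fixed number of automata constructions of elementary cost. Every MSO condition has elementary size and a fixed number of quantifier alternations. Hence the procedure is elementary. ∎

The same proof lets an engineer impose any further μ-calculus requirement on the world model. It suffices to intersect $\mathcal P_0$ with that requirement.

## 6 Beliefs about Other Agents

Ego may believe that another driver does not know of its presence. Such higher-order statements are outside the framework of [22, 23]. We can treat them because Theorem 2 returns a regular class, and so can be applied repeatedly.

**Knowledge and Time.** An *environment* for finitely many agents is a $2^{AP}$-graph with an observation function $O_i$ on its vertices for each agent $i$. The ranges of these functions are arbitrary. Like all our graphs, an environment is finitely branching and has finitely many initial vertices.

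A *point* is a finite initial path. Write $\pi\sim_i\pi'$ if the two points have the same sequence of $O_i$-values. This is synchronous perfect recall. The state formulae of CTL\*K are
$$\chi::=p\mid\neg\chi\mid\chi\wedge\chi\mid K_i\chi\mid\mathsf A\varphi,$$
where $\varphi$ is an LTL formula whose atoms are state formulae. At a point $\pi$, the formula $K_i\chi$ holds if $\chi$ holds at every $\pi'\sim_i\pi$. The formula $\mathsf A\varphi$ holds if every infinite extension of $\pi$ satisfies $\varphi$ from the current position.

The restriction on branching matters. The formula
$$K_1\mathsf A\Diamond p\;\wedge\;K_1\mathsf A\Box(p\to\mathsf Xp)\;\wedge\;\mathsf A\Box\neg K_1p$$
has a model with infinitely many initial states, as in Example 3. By König's lemma it holds in no environment in our sense.

**Lemma 7 (Nested Knowledge).** *Let $\Phi\supseteq AP$ be a finite set of state formulae closed under state subformulae. We can compute a regular class $\mathcal J$ of $2^\Phi$-graphs with two properties.*

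1. *The unfolding of every environment, labelled with the formulae true at each point, belongs to $\mathcal J$.*
2. *Every finite $T\in\mathcal J$ can be extended, by disjoint graphs and observation functions, to a finite environment in which the labels of $T$ give exactly the formulae of $\Phi$ true at its points. The extension is computable.*

*Proof.* Let $d$ be the greatest nesting depth of knowledge operators in $\Phi$. Let $\mathcal J_0$ be the class of graphs in which Boolean formulae and $\mathsf A$-formulae are labelled correctly relative to their subformulae, and in which a label containing $K_i\chi$ contains $\chi$. It is regular by (F1). For a label $t$, let $\kappa_i(t)$ be its set of formulae of the form $K_i\chi$.

Put $\mathcal J_{i,0}=\mathcal J_0$. Given the classes $\mathcal J_{j,k}$, let $\mathcal U_{i,k}$ consist of the graphs that are explained by a member of $\mathcal J_0\cap\bigcap_{j\ne i}\mathcal J_{j,k}$. The label map is $\kappa_i$. For each $K_i\chi\in\Phi$, the demand is that a finite path whose last label lacks $K_i\chi$ has a lift whose last label lacks $\chi$.

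For a graph $T$, let $T^\bot$ have one new vertex $\bot$, with a new label. This vertex is initial and is a successor of every vertex, including itself. Let $\mathcal J_{i,k+1}$ consist of those $T\in\mathcal J_0$ for which there are $U\in\mathcal U_{i,k}$ and a homomorphism $e:U\to T^\bot$ such that:

- every finite initial path of $T$ has a lift;
- whenever $e(x)\ne\bot$, the label of $x$ is $\kappa_i$ of the label of $e(x)$.

All these classes are regular, by induction. For $\mathcal U_{i,k}$ this is Theorem 2. The condition on $T^\bot$ is another explanation problem, in which $x$ also carries the label of $e(x)$. So Theorem 2 gives an automaton for it.

To pass from $T^\bot$ to $T$, let $Q_\bot$ be the states from which this automaton accepts the one-vertex $\bot$-loop. Keep only the states not labelled $\bot$. Allow a nonempty set $D$ of them, initially or as successors, whenever $D\cup D'$ was allowed for some nonempty $D'\subseteq Q_\bot$. The new automaton accepts $T$ exactly if the old one accepts $T^\bot$.

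Let $\mathcal J=\bigcap_i\mathcal J_{i,d}$.

*(1)* Let $T$ be a correctly labelled unfolding. It belongs to $\mathcal J_0$. Suppose that it belongs to all $\mathcal J_{j,k}$. Let $U_i$ be the forest of those observation sequences of agent $i$ that occur, labelled with the $K_i$-formulae true there. Then $T$ explains $U_i$, so $U_i\in\mathcal U_{i,k}$.

In the product $U_i\times T^\bot$, keep the pairs $(u,\bot)$ and the pairs $(u,v)$ in which $v$ has observation sequence $u$. Labelled by its first components, this graph covers $U_i$, and so it belongs to $\mathcal U_{i,k}$. Its second projection shows that $T\in\mathcal J_{i,k+1}$.

*(2)* Give $T$ stage 0. We maintain the following invariant: if $O_i$ is still undefined on a graph $T'$ of stage $s$, then $T'\in\mathcal J_{i,d-s}$.

For such $T'$ and $i$ with $s<d$, two applications of Theorem 2 give finite witnesses
$$G\xrightarrow{\,g\,}U\xrightarrow{\,e\,}T'^\bot,\qquad G\in\mathcal J_0\cap\bigcap_{j\ne i}\mathcal J_{j,d-s-1}.$$
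Take $G$ and $U$ with fresh vertices. Add $G$ to the environment at stage $s+1$, and call $T'\cup G$ an *$i$-cluster*. On $T'$ put $O_i(v)=v$. On $G$ put $O_i(x)=e(g(x))$ if this is not $\bot$, and $O_i(x)=g(x)$ otherwise. At stage $d$, let the remaining agents observe the vertex itself. The resulting environment is finite, and $\sim_i$ never leads out of an $i$-cluster.

We claim that, within an $i$-cluster, $K_i\chi$ labels the end of a point $\pi$ exactly if $\chi$ labels the end of every $\pi'\sim_i\pi$. Vertices with the same observation have the same $K_i$-labels. Together with the definition of $\mathcal J_0$, this gives one direction.

For the other direction, suppose that $K_i\chi$ is missing. Take the path $g(\pi)$ of $U$ if $\pi$ lies in $G$, and a lift of $\pi$ to $U$ if it lies in $T'$. The last label of this path lacks $K_i\chi$. So it has a lift $\pi'$ to $G$ whose last label lacks $\chi$, and $\pi'\sim_i\pi$. This proves the claim.

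By structural induction, a formula of knowledge depth at most $d-s$ is now labelled correctly at all points of stage $s$. The Boolean and temporal cases follow from membership in $\mathcal J_0$. For $K_i\chi$ we have $s<d$, so the point lies in an $i$-cluster whose stages are at most $s+1$. The induction hypothesis applies to $\chi$ throughout this cluster, and the claim finishes the case. Taking $s=0$ proves (2). ∎

**Theorem 8 (Finite Environments).** *It is decidable whether a CTL\*K state formula holds, under synchronous perfect recall, at some point of some finite environment. If it holds at a point of a finitely branching environment with finitely many initial vertices, then it holds at a point of a finite one, which can be computed.*

*Proof.* Apply Lemma 7 with a set $\Phi$ containing the formula. Intersect $\mathcal J$ with the regular condition that the formula labels a reachable vertex. If the formula holds in some environment, the intersection is nonempty by (1). If it is nonempty, (F2) gives a finite member, and (2) turns this into a finite environment. ∎

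**Corollary 9 (Higher-Order Knowledge Bases).** *Let the LTL formulae in the knowledge bases use CTL\*K state formulae about other agents as atoms. Let a design also choose the observation functions of these agents on $M$. Then Theorem 1 holds, apart from its elementary time bound.*

*Proof.* Treat actions and $\mathsf{start}$ as propositions, and add (W1) to $\mathcal J_0$. Lemma 7 then holds for environments that are worlds. Extend each type by a label in $2^\Phi$ that agrees with its valuation and action. Require these labels to form a graph in $\mathcal J$, and evaluate (W3) on them.

By Lemma 7(1), every suitable design still gives an explanation. Conversely, extend the finite explanation computed in Section 5 by Lemma 7(2), leaving all added states unmarked. This changes no belief and no value, and it makes the labels for the other agents correct. ∎

## 7 Related and Future Work

The closest work is Rakow's [22, 23], from which we take the separation of ground truth and belief, the knowledge operators and the possible-worlds planner. There the possible beliefs are an input. Damm and Finkbeiner [10] ask whether including further variables in a world model allows better strategies. Replanning methods such as [5] establish guarantees relative to a supplied model. We know of no earlier decision procedure that searches over all finite world models for a given planner.

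Van der Meyden and Vardi [19] synthesise a protocol for one agent from a specification of knowledge and time. They label the tree of observations with sets of types, and our design trees follow this idea. Their finite environment is given. Ours has to be constructed, and Example 3 shows that this adds a condition which consistency of the labels does not capture.

Halpern and Vardi [14] classified logics of knowledge and time over arbitrary sets of runs. Model checking a given finite environment under perfect recall is decidable without common knowledge [18, 4]. So finite satisfiability is semidecidable by enumeration, and Theorem 8 makes it decidable. We have not found this result in the literature. It matters that the observation functions are part of the model sought. Dima [11] proves undecidability of satisfiability when observations are tied to prescribed propositions.

Our proof belongs to the line of work on limitedness of Hashiguchi [15] and Kirsten [17]. Bojańczyk [2] connected finite models with boundedness for two-way automata. Lemma 4 is a signature version of the optimal-run argument of Colcombet and Löding [8] and Bojańczyk [3]. The least-signature choice in Lemma 6 is the usual argument for positional strategies [12].

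The checkpoints in Lemma 5 are modelled on the constructions of Miyano and Hayashi [20] and Safra [24]. The lemma plays a role similar to that of history-determinism in the theory of regular cost functions [7]. Theorem 2 combines branching requirements with demands on infinite paths, assumes only finite branching, and returns a regular class. The contingent planner needs the infinite demands, and nested knowledge needs the regularity.

The exact complexity of Theorem 1 and the size of the smallest world models remain open. We have also not treated planners that stay committed to an earlier plan, or probabilistic world models.

## 8 Conclusion

For a single system with a finite application domain, LTL goals and an observable knowledge base, the possible beliefs need not be supplied by an engineer. One can decide whether some finite world model lets the system revise its beliefs rationally and succeed with every action that it considers best. One can also construct such a model. A negative answer rules out every finite model for the chosen planner, and so shows that the sensors, actions, goals or built-in knowledge have to change.

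## References

[1] C. Alchourrón, P. Gärdenfors, D. Makinson (1985): On the logic of theory change: partial meet contraction and revision functions. *J. Symbolic Logic* 50.

[2] M. Bojańczyk (2002): Two-way alternating automata and finite models. *ICALP*.

[3] M. Bojańczyk (2015): Star height via games. *LICS*. arXiv:1708.03603.

[4] L. Bozzelli, B. Maubert, A. Murano (2024): On the complexity of model checking knowledge and time. *ACM Trans. Comput. Logic* 25.

[5] R. Brafman, G. Shani (2012): Replanning in domains with partial information and sensing actions. *J. Artif. Intell. Res.* 45.

[6] J. R. Büchi, L. Landweber (1969): Solving sequential conditions by finite-state strategies. *Trans. AMS* 138.

[7] T. Colcombet (2013): *Fonctions régulières de coût.* Habilitation thesis, Université Paris Diderot.

[8] T. Colcombet, C. Löding (2008): The nesting-depth of disjunctive μ-calculus for tree languages and the limitedness problem. *CSL*.

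[9] M. Dam (1994): CTL\* and ECTL\* as fragments of the modal μ-calculus. *Theor. Comput. Sci.* 126.

[10] W. Damm, B. Finkbeiner (2011): Does it pay to extend the perimeter of a world model? *FM*.

[11] C. Dima (2008): Revisiting satisfiability and model-checking for CTLK with synchrony and perfect recall. *CLIMA IX*.

[12] E. A. Emerson, C. Jutla (1991): Tree automata, mu-calculus and determinacy. *FOCS*.

[13] N. Friedman, J. Halpern (1999): Modeling belief in dynamic systems, part II: revision and update. *J. Artif. Intell. Res.* 10.

[14] J. Halpern, M. Vardi (1989): The complexity of reasoning about knowledge and time. I. Lower bounds. *J. Comput. Syst. Sci.* 38.

[15] K. Hashiguchi (1982): Limitedness theorem on finite automata with distance functions. *J. Comput. Syst. Sci.* 24.

[16] D. Janin, I. Walukiewicz (1995): Automata for the modal μ-calculus and related results. *MFCS*.

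[17] D. Kirsten (2005): Distance desert automata and the star height problem. *RAIRO Theor. Inform. Appl.* 39.

[18] R. van der Meyden, N. Shilov (1999): Model checking knowledge and time in systems with perfect recall. *FSTTCS*.

[19] R. van der Meyden, M. Vardi (1998): Synthesis from knowledge-based specifications. *CONCUR*. Full version arXiv:1307.6333.

[20] S. Miyano, T. Hayashi (1984): Alternating finite automata on ω-words. *Theor. Comput. Sci.* 32.

[21] M. O. Rabin (1972): *Automata on Infinite Objects and Church's Problem.* AMS.

[22] A. Rakow (2022): A doxastic characterisation of autonomous decisive systems. *FMAS*. arXiv:2209.14038.

[23] A. Rakow (2023): Framing relevance for safety-critical autonomous systems. arXiv:2307.14355.

[24] S. Safra (1988): On the complexity of ω-automata. *FOCS*.
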